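\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\FIN}{\hfill$\bullet$\vspace{4mm}}
\newcommand{\ew}{\varepsilon_{\mathcal W_2}}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\newtheorem{Defi}[Prop]{Definition}

\begin{document}

\title{The Wasserstein index of almost stochastic order when the two distributions coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein index of disagreement with stochastic order, $\ew(F,G)$, is undefined
when $F=G$, but its sample version can still be computed. We find its almost sure lower
and upper limits for two growing samples from the same law, assuming a regular density
and eventually monotone hazard rates. For normal samples the index tends to $1/2$ in
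probability, yet its set of limit points is almost surely $[1/6,5/6]$. In general the
limits are given by the Poincar\'e constant for light tails and by a series test for heavy
tails. We also characterize convergence in probability to $1/2$. Finally, we show that the
bootstrap test of almost stochastic order, applied to samples from one normal law, rejects
infinitely often if its threshold exceeds $1/6$, however small the nominal level, and only
finitely often if the threshold is below $1/6$.
\end{abstract}

\section{Introduction}

Let $F$ and $G$ be distribution functions (d.f.'s) on the real line with finite second
moments, and let $F^{-1}$, $G^{-1}$ be their quantile functions. The stochastic order
$F\leq_{st}G$ means that $F^{-1}\leq G^{-1}$ on $(0,1)$. To measure how badly this
relation fails, del Barrio, Cuesta-Albertos and Matr\'an \cite{BCM} introduced the index
\begin{equation}\label{index}
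\ew(F,G)=\frac{\int_0^1(F^{-1}(t)-G^{-1}(t))_+^2dt}{\int_0^1(F^{-1}(t)-G^{-1}(t))^2dt},
\end{equation}
whose denominator is the squared Wasserstein distance $\mathcal W_2^2(F,G)$. Here
$x_\pm=\max(\pm x,0)$. They proved a central limit theorem for the sample index, and
proposed to conclude almost stochastic dominance when an upper confidence bound for
(\ref{index}) falls below a threshold $\varepsilon_0$. This test is now used to compare the
scores of learning algorithms over repeated runs (see \cite{Dror} and \cite{Ulmer}), and it
has second order and multivariate versions (see \cite{Nitsure} and \cite{Rioux}).

The theory in \cite{BCM} requires $F\neq G$, since otherwise (\ref{index}) is $0/0$. In
applications, however, a rejection is read as evidence that one treatment is better than
the other, so $F=G$ is the very situation against which the user wants protection. It was
studied by simulation in \cite{Ulmer}, where the threshold $\varepsilon_0=0.2$ is
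recommended. Since an experimenter can always add more runs, we ask the following
question. \emph{If two samples come from the same law, how strong a dominance will they
keep displaying as they grow?}

To fix notation, let $X_1,Y_1,X_2,Y_2,\ldots$ be independent with d.f. $F$, and set
$Q=F^{-1}$. Let $F_n$, $G_n$ be the sample d.f.'s, and $X_{n:k}$, $Y_{n:k}$ the order
statistics, of the first $n$ observations in each sequence. Then
$$
\he_n:=\ew(F_n,G_n)=\frac{S_n^+}{S_n},\qquad
S_n^\pm=\sum_{k=1}^n(X_{n:k}-Y_{n:k})_\pm^2,\qquad S_n=S_n^++S_n^-.
$$
Two answers suggest themselves. By symmetry one might expect $\he_n\to1/2$. On the other
hand, the usual effect of optional stopping (see \cite{Anscombe}) suggests that $\he_n$
returns forever to every neighbourhood of $0$. The latter is also suggested by Galton's
statistic, the number of ranks with $X_{n:k}>Y_{n:k}$, which is uniform on
$\{0,\ldots,n\}$ for every continuous $F$ (see \cite{ChungFeller}). We will see that each
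answer is correct for some laws, and that for the normal law neither is correct: almost
surely
\begin{equation}\label{sixth}
\liminf_n\he_n=\frac16,\qquad\limsup_n\he_n=\frac56 .
\end{equation}

The closest earlier work concerns the denominator, $S_n=n\mathcal W_2^2(F_n,G_n)$, and its
one-sample analogue. Their size is governed by
\begin{equation}\label{An}
A_n=\int_{1/n}^{1-1/n}t(1-t)Q'(t)^2dt
\end{equation}
(see \cite{BGU} and \cite{BL}). When $A_n$ is bounded and $F$ is smooth, $S_n$ has a limit
law (Theorem 11 in \cite{BF19}, a paper that also treats asymmetric costs with exponents
below two). For the standard normal law, $n\mathcal W_2^2(F_n,F)-A_n$ converges in law
(see \cite{BGU}) and $nE\mathcal W_2^2(F_n,F)\sim\log\log n$ (see \cite{BF20}). Laws of the
iterated logarithm are available for $\mathcal W_1$ (see \cite{DM} and its references).
These results do not say how $S_n$ is divided between $S_n^+$ and $S_n^-$ along a sample
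path, and we know of no almost sure result for the index when $F=G$.

Theorem \ref{main} below identifies both limits in (\ref{sixth}) for a class that contains
all laws with a log-concave density, as well as the usual heavy-tailed laws. The mechanism
is as follows. For light tails, each of $S_n^+$ and $S_n^-$ receives from the tails an
almost deterministic amount $A_n$. At exceptional times the centre of the distribution
adds up to $4C_P\log\log n$, where $C_P$ is the Poincar\'e constant of $F$, and all of this
can go to one of the two sums. For the standard normal law $A_n\sim\log\log n$ and
$C_P=1$, which gives $1/(1+1+4)$. For heavy tails the exceptional contribution comes
instead from a single extreme observation.

Section 2 states the almost sure result, a criterion for convergence in probability and
the consequences for the test of \cite{BCM}, and applies them to the normal model and
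other examples. The longer proofs are collected in an Appendix.

\section{Main results}

We will describe the tails of $F$ through the reciprocal of their hazard rates.

\begin{Defi}
We call $F$ \emph{regular} if it has a density $f$ that is positive and locally Lipschitz
on an open interval and vanishes outside it, and if
$$h(t)=\min(t,1-t)\,Q'(t)=\frac{\min(t,1-t)}{f(Q(t))}$$
is monotone near $0$ and near $1$. A regular $F$ is \emph{light} if $h(0+)=h(1-)=0$, and
\emph{heavy} otherwise.
\end{Defi}

No moments are assumed, and exponential tails count as heavy. We write $L_n=\log\log n$.
The Poincar\'e constant $C_P$ is the least constant such that
$\Var u(X_1)\leq C_PEu'(X_1)^2$ for every $u$ that is locally absolutely continuous on
$\{f>0\}$.

Write $X_i=Q(U_i)$ and $Y_i=Q(V_i)$, with $U_i,V_i$ independent and uniform on $(0,1)$.
Let $\|\cdot\|_J$ be the norm of $L_2(J)$, the subscript being omitted for $J=(0,1)$, and
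let $h_J=\sup_Jh$. If $\Delta_n=\sqrt n(F_n^{-1}-G_n^{-1})$, then
$S_n^\pm=\|(\Delta_n)_\pm\|^2$. The linear approximation to $\Delta_n$ is
\begin{equation}\label{linear}
\ell_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad
\xi_i(t)=Q'(t)\big(1_{\{V_i\leq t\}}-1_{\{U_i\leq t\}}\big).
\end{equation}
The next elementary fact explains the role of $C_P$. It also shows that the largest
fluctuations can be taken of constant sign, so that they resemble a true stochastic
dominance.

\begin{Prop}\label{poincare}
Let $F$ be regular. If $\|g\|\leq1$ and $g$ vanishes outside a Borel set $J$ with closure in
$(0,1)$, then $E\langle\xi_1,g\rangle^2\leq8h_J^2$. The supremum of
$E\langle\xi_1,g\rangle^2$ over all such $J$ and $g$ equals $2C_P$, and it is unchanged if
we require $g\geq0$. In particular, $0<C_P<\infty$ if $F$ is light.
\end{Prop}

\noindent\textbf{Proof.} Put $\gamma(s)=\int_{1/2}^sgQ'$. Then
$\langle\xi_1,g\rangle=\gamma(U_1)-\gamma(V_1)$, which has second moment
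$2\Var\gamma(U_1)$. Hardy's inequality,
$$\int_0^{1/2}\Big(\int_s^{1/2}\frac{|g(t)|}tdt\Big)^2ds\leq4\int_0^{1/2}g^2,$$
and its reflection give $E\gamma(U_1)^2\leq4h_J^2$. The function $u=\gamma\circ F$ has
derivative $g\circ F$, so $\Var\gamma(U_1)\leq C_P$. Conversely, given $u$ with
$Eu'(X_1)^2\leq1$, take $g=(u'\circ Q)1_{[\tau,1-\tau]}$. As $\tau\to0$ we have
$\langle\xi_1,g\rangle\to u(X_1)-u(Y_1)$, and by Fatou's lemma the supremum is at least
$2\Var u(X_1)$. Finally, each function $\xi_1$ has constant sign, so
$|\langle\xi_1,g\rangle|\leq|\langle\xi_1,|g|\rangle|$. \FIN

To measure the effect of extreme observations we set, for $r>0$ and $n\geq3$,
$$\pi_n(r)=P\Big(X_1\notin\big[Q(\tfrac1n)-\sqrt{rA_n},\;Q(1-\tfrac1n)+\sqrt{rA_n}\big]\Big).$$
With the convention $\inf\emptyset=\infty$, we define $\rho\in[0,\infty]$ by
\begin{equation}\label{rho}
\rho=\begin{cases}
4C_P\limsup_n L_n/A_n&\mbox{if $F$ is light},\\[1mm]
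\inf\{r>0:\sum_n\pi_n(r)<\infty\}&\mbox{if $F$ is heavy}.
\end{cases}
\end{equation}

\begin{Theo}\label{main}
If $F$ is regular then, almost surely,
$$\liminf_n\he_n=\frac1{2+\rho},\qquad\limsup_n\he_n=1-\frac1{2+\rho}.$$
If $F$ is light and $\rho<\infty$, then almost surely every point between these two values
is a limit point of $(\he_n)$.
\end{Theo}

Thus $\he_n\to1/2$ almost surely if and only if $\rho=0$. Convergence in probability holds
under a weaker condition.

\begin{Theo}\label{weak}
If $F$ is regular, then $\he_n\to1/2$ in probability if and only if $A_n\to\infty$ and
$A_{2n}/A_n\to1$.
\end{Theo}

We turn to the test of $H_0:\ew(F,G)\geq\varepsilon_0$ in \cite{BCM}, with the bootstrap
variance estimator suggested there and used in \cite{Ulmer}. Let $s_n$ be the conditional
standard deviation, given the data, of the index computed from independent bootstrap
samples of size $n$ from $F_n$ and $G_n$. At nominal level $\alpha\in(0,1/2]$ the test
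rejects if
\begin{equation}\label{test}
\he_n+\Phi^{-1}(1-\alpha)\,s_n<\varepsilon_0,
\end{equation}
where $\Phi$ is the standard normal d.f. One could hope that the second term prevents
rejection at the times when $\he_n$ is small by accident. For light laws it does not.

\begin{Theo}\label{thetest}
Let $F$ be regular and $\alpha\in(0,1/2]$. If $\varepsilon_0<1/(2+\rho)$, then almost surely
(\ref{test}) holds for only finitely many $n$. If $F$ is light and
$\varepsilon_0>1/(2+\rho)$, then almost surely (\ref{test}) holds for infinitely many $n$.
\end{Theo}

For the normal model these results take the following form.

\begin{Coro}\label{normal}
If both samples come from $N(\mu,\sigma^2)$, then $\he_n\to1/2$ in probability and the set
of limit points of $(\he_n)$ is almost surely $[1/6,5/6]$. For every $\alpha\in(0,1/2]$,
the number of rejections by (\ref{test}) is almost surely infinite if $\varepsilon_0>1/6$
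and almost surely finite if $\varepsilon_0<1/6$.
\end{Coro}

\noindent\textbf{Proof.} The density is log-concave, so $F$ is regular. Mills' ratio gives
$h(t)^2\sim\sigma^2/(2\log(1/t))$ as $t\to0$, and $h$ is symmetric. Hence $F$ is light and
$A_n\sim\sigma^2L_n$. The Gaussian Poincar\'e inequality, which is an equality for linear
functions, gives $C_P=\sigma^2$. Therefore $\rho=4$. \FIN

The threshold $0.2$ of \cite{Ulmer} lies between $1/6$ and $1/2$. With this threshold and
normal data, the probability of rejecting at a fixed size $n$ tends to zero, in agreement
with the decreasing error rates reported there. Nevertheless, an experimenter who keeps
sampling will find each of two identical treatments almost dominant over the other
infinitely often. This is a statement on the scale $\log\log n$, and it should not be read
as an approximation for small samples.

Table \ref{tabla} lists further examples, which follow from (\ref{rho}) by direct
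computation. If $F$ is regular with bounded support, then $h$ is bounded and $Q'$ is
integrable, so $A_n$ is bounded. If $f\propto e^{-|x|^\beta}$, $\beta\geq1$, then
$h(t)\sim\beta^{-1}(\log(1/t))^{1/\beta-1}$ as $t\to0$. Thus $A_n$ is bounded for $\beta>2$
and of order $(\log n)^{2/\beta-1}$ for $\beta<2$. A heavy law has $\rho=0$ whenever
$$Q\big(1-\tfrac1{n\log^2n}\big)-Q\big(1-\tfrac1n\big)=o(\sqrt{A_n})$$
and the analogous bound holds on the left. This covers the Laplace, exponential, logistic
and lognormal laws. For Student and Pareto laws, $A_n$ grows like a power of $n$ and
$\pi_n(r)$ is of order $1/n$.

Between the last two groups there is a second transition. Suppose that, for some $a>0$ and
all large $s$,
\begin{equation}\label{second}
h(e^{-s})=h(1-e^{-s})=\exp\big(as/(\log s)^2\big).
\end{equation}
Then $A_n\sim h(1/n)^2L_n^2/a$, while $Q(1/n)-Q(e^{-u}/n)\sim uh(1/n)$ for $u=O(L_n)$.
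Hence $n\pi_n(r)=(\log n)^{-\sqrt{r/a}+o(1)}$ and $\rho=a$. In particular, every value in
$[0,1/2]$ occurs as the lower limit of the index.

\begin{table}[ht]
\caption{The sample index when both samples come from the same law. Tails become heavier
from top to bottom.}\label{tabla}
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Common law&$\he_n\to1/2$ in prob.&$\liminf\he_n$&$\limsup\he_n$\\
\hline
uniform, beta&no&$0$&$1$\\
$f\propto e^{-|x|^\beta}$, $\beta>2$&no&$0$&$1$\\
normal&yes&$1/6$&$5/6$\\
$f\propto e^{-|x|^\beta}$, $1\leq\beta<2$&yes&$1/2$&$1/2$\\
exponential, logistic, lognormal&yes&$1/2$&$1/2$\\
tails as in (\ref{second})&yes&$1/(2+a)$&$(1+a)/(2+a)$\\
Student, Pareto&no&$0$&$1$\\
\hline
\end{tabular}
\end{center}
\end{table}

We have not treated unequal sample sizes, or laws with atoms or gaps in the support.
Theorem \ref{thetest} leaves open the critical threshold $\varepsilon_0=1/(2+\rho)$ and, for
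heavy laws, the thresholds above it.

\section{Appendix}

Throughout, $F$ is regular and $C,c$ are positive constants, which may depend on $F$ and
change from line to line. We use an integer $N$, sample sizes $N/2<n\leq N$, and a number
$b$ with $b_0\leq b\leq\log N$. Here $b_0$ is a sufficiently large constant; in particular
$b^6\leq\sqrt N$. We write
$$I=[b^5/N,\,1-b^5/N],\qquad R_n=\|\Delta_n\|^2_{(0,1)\setminus I},\qquad
A(J)=\int_Jt(1-t)Q'(t)^2dt,$$
$$H(u)=\max_{[u,1-u]}h,\qquad
\tilde h=\max\big\{h(t):\,e^{-2-b}\leq N\min(t,1-t)\leq b^6\big\}.$$
Note that $R_n$ is at most the sum of $(X_{n:k}-Y_{n:k})^2$ over the ranks with
$\min(k,n+1-k)\leq b^5+1$. Also $A(I)\leq A_n\leq A_N$ and, since
$t(1-t)Q'(t)^2\leq h(t)^2/\min(t,1-t)$,
\begin{equation}\label{edgeA}
A_N-A(I)\leq10\min(\tilde h,H(1/N))^2\log b.
\end{equation}
We prove estimates on the left half of $(0,1)$. Those on the right half follow on
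replacing $U_i$, $V_i$ and $Q(t)$ by $1-U_i$, $1-V_i$ and $-Q(1-t)$.

For points $u_1,\ldots,u_n\in(0,1)$, with ties allowed, let
$Z(t)=\#\{i:u_i\leq t\}-nt$. Put $x(v)=b+\log(2+Nv)$. We say that the sample is
\emph{typical}, with constant $C_0$, if
\begin{equation}\label{typical}
|Z(v)-Z(u)|\leq C_0\big(\sqrt{N(v-u)x(v)}+x(v)\big),\qquad0\leq u\leq v\leq1,
\end{equation}
and the same holds for the points $1-u_i$.

\begin{Lemm}\label{counts}
Outside an event of probability at most $Ce^{-b}$ the following holds for all
$n\in(N/2,N]$. The sample $U_1,\ldots,U_n$ is typical, with a universal constant, and
\begin{equation}\label{low}
\min(U_{n:k},\,1-U_{n:n+1-k})\geq\frac kNe^{-2-b/k},\qquad1\leq k\leq n.
\end{equation}
\end{Lemm}

\noindent\textbf{Proof.} Let $u=i/N<v=k/N$ and $y=b+3\log(k+1)$. By the maximal form of
Bernstein's inequality, the probability that $|Z(v)-Z(u)|>\sqrt{2N(v-u)y}+y$ for some
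$n\leq N$ is at most $2e^{-y}$. The sum of these bounds over $0\leq i<k$ is at most
$Ce^{-b}$. This gives (\ref{typical}) on the grid. It extends to all $u,v$ because
$$|Z(t)-Z(i/N)|\leq|Z((i+1)/N)-Z(i/N)|+1\quad\mbox{for }i/N\leq t\leq(i+1)/N.$$
For (\ref{low}) we use $U_{n:k}\geq U_{N:k}$ and $P(U_{N:k}\leq u)\leq(eNu/k)^k$. At the
stated value of $u$ this bound equals $e^{-k-b}$. \FIN

The next lemma is a weighted Bahadur--Kiefer estimate, in the spirit of \cite{CR}. We give
it in deterministic form so that it also applies to bootstrap samples.

\begin{Lemm}\label{linearization}
Let $\Delta_n$ and $\ell_n$ be computed from two typical samples $(u_i)$, $(v_i)$ in place
of $(U_i)$, $(V_i)$. Then, with $C$ and $b_0$ depending also on $C_0$, and with
$x_k=b+\log k$,
\begin{equation}\label{orderstat}
Nu_{n:k}\leq C(k+b),\qquad|nu_{n:k}-k|\leq C(\sqrt{kx_k}+x_k),
\end{equation}
\begin{equation}\label{BK}
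\|\Delta_n-\ell_n\|_I\leq CH(1/N)\,b^{-1/2}.
\end{equation}
If both samples lie in $[e^{-2-b}/N,1-e^{-2-b}/N]$, then also
\begin{equation}\label{crude}
R_n\leq Cb^7\tilde h^2.
\end{equation}
\end{Lemm}

\noindent\textbf{Proof.} Let $w=u_{n:k}$. By (\ref{typical}) the jump of $Z$ at $w$ is at
most $C_0x(w)$, so
\begin{equation}\label{inverse}
|k-nw-Z(w)|\leq Cx(w),\qquad|Z(w)|\leq C\big(\sqrt{Nw\,x(w)}+x(w)\big).
\end{equation}
Since $n>N/2$, this yields $Nw\leq C(k+x(w))$ and hence $Nw\leq C(k+b)$. Thus
$x(w)\leq Cx_k$, and (\ref{orderstat}) follows.

Now let $b^5/N\leq t\leq1/2$, $\kappa=Nt$ and $k=\lceil nt\rceil$. Then
$x_k\leq C\kappa^{1/5}$, so that
$$|u_{n:k}-t|\leq\eta:=C\kappa^{3/5}/N\leq t/2.$$
We apply (\ref{typical}) between $t$ and $u_{n:k}$ and use (\ref{inverse}) to get
$$nu_{n:k}=k-Z(t)+O(\kappa^{2/5}),\qquad Z(t)=O(\kappa^{3/5}).$$
The same holds for the second sample. Let $D(t)=\#\{v_i\leq t\}-\#\{u_i\leq t\}$, which is
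$O(\kappa^{3/5})$. By the mean value theorem, for some $\theta\in[t-\eta,t+\eta]$,
$$\sqrt n\Delta_n(t)=Q'(\theta)\big(D(t)+O(\kappa^{2/5})\big),\qquad
\sqrt n\ell_n(t)=Q'(t)D(t).$$
Write $H=H(1/N)$. By regularity, both the supremum and the total variation of
$s\mapsto sQ'(s)$ on $[1/N,3/4]$ are at most $CH$. Let $\omega(\kappa)$ be its variation on
$[t-\eta,t+\eta]$, and put $\omega(\kappa)=0$ for $\kappa>N/2$. Then $Q'(\theta)\leq CH/t$
and $|Q'(\theta)-Q'(t)|\leq C(\omega(\kappa)+H\kappa^{-2/5})/t$. Consequently
$$\int_{b^5/N}^{1/2}(\Delta_n-\ell_n)^2dt\leq
C\int_{b^5}^\infty\big(H^2\kappa^{-6/5}+\omega(\kappa)^2\kappa^{-4/5}\big)d\kappa.$$
Fubini's theorem gives $\int_y^{2y}\omega\leq CHy^{3/5}$ for $y\geq b^5$. Hence the range
$[y,2y]$ contributes at most $CH^2y^{-1/5}$ to the last integral. Summing over $y=2^ib^5$
proves (\ref{BK}).

Finally, for $k\leq b^5+1$ the points $u_{n:k}$ and $v_{n:k}$ lie in $[e^{-2-b}/N,b^6/N]$.
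Thus $|Q(u_{n:k})-Q(v_{n:k})|\leq\tilde h\,|\log(u_{n:k}/v_{n:k})|\leq Cb\tilde h$, which
gives (\ref{crude}). \FIN

\begin{Lemm}\label{concentration}
Let $J\subset I$ be a Borel set. The following hold with constants independent of $J$.
\begin{itemize}
\item[a)] For every $y\in L_2(J)$,
$\Var\|(y+\ell_n)_\pm\|_J\leq C\big(h_J^2+h_J\sqrt{A(J)}\big)$.
\item[b)] For $\delta\in(0,1)$, outside an event of probability at most $C_\delta e^{-b}$,
$$\max_{N/2<n\leq N}\Big|\|(\ell_n)_\pm\|_J-\sqrt{A(J)}\Big|\leq
\delta\sqrt{A(J)}+C_\delta h_J\sqrt b.$$
\end{itemize}
\end{Lemm}

\noindent\textbf{Proof.} Write $A=A(J)$. The $\xi_i$ are i.i.d. symmetric elements of
$L_2(J)$, with $E\|\xi_1\|_J^2=2A$ and $\|\xi_1\|_J^2\leq M^2:=2h_J^2N/b^5$. By Proposition
\ref{poincare}, their covariance operator $\Gamma$ has norm at most $8h_J^2$.

The map $z\mapsto\|(y+z)_\pm\|_J$ is convex. At $\ell_n$ it has the subgradient
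$g=\pm(y+\ell_n)_\pm/\|(y+\ell_n)_\pm\|_J$, where $0/0=0$. Let $\xi_i'$ be independent
copies of the $\xi_i$, and let $\Gamma_n=n^{-1}\sum_{i\leq n}\xi_i\otimes\xi_i$. The
Efron--Stein inequality, in its form with positive parts (Theorem 3.1 in \cite{BLM}), bounds
the variance in a) by
$$\frac1n\sum_{i=1}^nE\langle g,\xi_i-\xi_i'\rangle^2
=E\langle(\Gamma_n+\Gamma)g,g\rangle\leq16h_J^2+E\|\Gamma_n-\Gamma\|_{HS}.$$
The Hilbert--Schmidt term is at most $(E\|\xi_1\|_J^4/n)^{1/2}\leq Ch_J\sqrt A$. This proves
a).

For b) we use Talagrand's inequality, in the two-sided form of \cite{KleinRio}. If $W$ is
the supremum of $\sum_{i\leq m}\langle\xi_i,g\rangle$ over a subset of the unit ball of
$L_2(J)$, it states that
$$P\Big(|W-EW|>C\big(\sqrt{(mh_J^2+M\,EW)b}+Mb\big)\Big)\leq2e^{-b}.$$
It applies to $\|\sum_{i\leq m}\xi_i\|_J$ and, on restricting the sign of $g$, to
$\|(\sum_{i\leq m}\xi_i)_\pm\|_J$. In each case $EW\leq\sqrt{2mA}$. For $m\leq N$ the
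deviation above is therefore at most $C\sqrt N\zeta$, where
$$\zeta=h_J\sqrt b+(h_J\sqrt A)^{1/2}\leq\delta\sqrt A+C_\delta h_J\sqrt b.$$
By symmetry $E\|(\ell_m)_\pm\|_J^2=A$. Thus a) gives
$|E\|(\ell_m)_\pm\|_J-\sqrt A|\leq C\zeta$ for $N/2<m\leq N$.

Split $(N/2,N]$ into $\lceil\delta^{-2}\rceil$ intervals of length at most $\delta^2N$, and
let $m$ be the first integer in one of them. With probability at least $1-4e^{-b}$ we have
$|\|(\ell_m)_\pm\|_J-\sqrt A|\leq C\zeta$. By L\'evy's maximal inequality, with probability
at least $1-4e^{-b}$ we have
$\|\sum_{m<i\leq n}\xi_i\|_J\leq C\sqrt N(\delta\sqrt A+\zeta)$ for all $n$ in that interval.
Since $m/n=1+O(\delta^2)$, a union bound over the intervals proves b) with $C\delta$ in
place of $\delta$, which suffices. \FIN

The last lemma will allow us to insert one large observation into an otherwise ordinary
pair of samples. For $r>0$ let
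$$\mathcal C_n=\big\{X_n>Q(1-1/n)+\sqrt{rA_n}\big\}.$$

\begin{Lemm}\label{outlier}
For large $n$ there is an event $\mathcal B_n$, determined by $X_1,\ldots,X_{n-1}$ and
$Y_1,\ldots,Y_n$, with $P(\mathcal B_n)\geq1/200$, on which all these variables are at most
$Q(1-1/n)$. On $\mathcal B_n\cap\mathcal C_n$ we have
$X_{n:n}-Y_{n:n}\geq\sqrt{rA_n}$ and $S_n^-\leq200A_n$.
\end{Lemm}

\noindent\textbf{Proof.} Let $\mathcal B_n$ be the event that these variables are at most
$Q(1-1/n)$ and that $\sum_{k<n}(X_{n-1:k}-Y_{n:k})_-^2\leq200A_n$. On
$\mathcal B_n\cap\mathcal C_n$ we have $X_{n:n}=X_n$, and the last assertion follows.

Since $X_{n-1:k}\geq X_{n:k}$, the event $\mathcal B_n$ occurs if $S_n\leq200A_n$ and all
$U_i,V_i$, $i\leq n$, belong to $[1/n,1-1/n]$. The latter event has probability tending to
$e^{-4}>0.018$. On it, $S_n=\sum_k(q(U_{n:k})-q(V_{n:k}))^2$, where $q$ is $Q$ truncated at
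the levels $Q(1/n)$ and $Q(1-1/n)$. Following \cite{BL}, we use the Poincar\'e inequality for
beta laws,
$$\Var q(U_{n:k})\leq\frac1{n+1}E\big[U_{n:k}(1-U_{n:k})q'(U_{n:k})^2\big].$$
Adding over $k$ shows that the last sum has mean at most $2A_n$. It therefore exceeds
$200A_n$ with probability at most $0.01$. \FIN

We can now justify the decomposition described in the Introduction. Let
$\Lambda_n=A_n+L_n$.

\begin{Prop}\label{decomposition}
Let $F$ be light and $\delta>0$. If $\tau>0$ is small enough and $K=[\tau,1-\tau]$, then
almost surely, for all large $n$,
$$\big|S_n^\pm-A_n-\|(\ell_n)_\pm\|_K^2\big|\leq\delta\Lambda_n.$$
\end{Prop}

\noindent\textbf{Proof.} The function $h$ is nondecreasing on some interval $(0,\tau_0]$, so
$A_n\geq\frac12h(N^{-1/2})^2\log(\tau_0\sqrt N)$ for large $N$. The right tail is similar,
and we obtain
\begin{equation}\label{lightedge}
\tilde h^2\leq CA_n/\log N.
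\end{equation}
Take $N=2^j$ and $b=2\log j$, so that $b\sim2L_n$ and $\sum_je^{-b}<\infty$. By the
Borel--Cantelli lemma, the conclusions of Lemma \ref{counts} hold for both samples for all
large $j$, almost surely. Since $h$ is bounded, (\ref{edgeA}), (\ref{BK}), (\ref{crude}) and
(\ref{lightedge}) give
\begin{equation}\label{negligible}
R_n=o(A_n),\qquad A(I)\sim A_n,\qquad\|\Delta_n-\ell_n\|_I\to0.
\end{equation}
Lemma \ref{concentration} b) with $J=I$ gives $\|\ell_n\|_I^2=O(\Lambda_n)$ almost surely.
Hence $S_n^\pm=\|(\ell_n)_\pm\|_I^2+o(\Lambda_n)$.

Now fix $\delta'>0$ and take $\tau$ so small that $C_{\delta'}h\leq\delta'$ outside $K$. For
$J=I\setminus K$ we have $A(J)=A_n+o(\Lambda_n)$. Lemma \ref{concentration} b) then shows
that almost surely $|\|(\ell_n)_\pm\|_J^2-A_n|\leq C\delta'\Lambda_n$ for large $n$. Taking
$\delta'$ small completes the proof. \FIN

\noindent\textbf{Proof of Theorem \ref{main}.} By the Hewitt--Savage law, $\liminf\he_n$
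and $\limsup\he_n$ are almost surely constant. Exchanging the samples turns $\he_n$ into
$1-\he_n$, so these constants add up to one. It suffices to identify either of them.

\medskip\noindent\emph{Light laws.} Put $p_n=L_n/\Lambda_n$, $p=\limsup p_n$ and
$$\varphi(y)=\frac{1-y}{2(1-y)+4C_Py},\qquad0\leq y\leq1.$$
The function $\varphi$ is continuous and decreasing, its denominator is bounded away from
zero, and $\varphi(p)=1/(2+\rho)$. Fix a small $\delta>0$. By Proposition \ref{poincare}
there is $g\geq0$, with compact support in $(0,1)$ and $\|g\|\leq1$, such that
$\nu:=\frac12E\langle\xi_1,g\rangle^2>C_P-\delta$. Choose $K$ as in Proposition
\ref{decomposition}, containing the support of $g$.

The law of the iterated logarithm for bounded centred i.i.d. variables in a separable
Hilbert space (see Chapter 8 in \cite{LT}) states that, almost surely,
\begin{equation}\label{lil}
\limsup_n\|\ell_n\|_K^2/L_n=2\sup_{\|g'\|_K\leq1}E\langle\xi_1,g'\rangle^2,
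\end{equation}
where $g'$ ranges over $L_2(K)$. The right-hand side is at most $4C_P$. Therefore, for large
$n$,
$$S_n^+/\Lambda_n\geq1-p_n-\delta,\qquad S_n/\Lambda_n\leq2(1-p_n)+4C_Pp_n+3\delta.$$
As $\delta$ is arbitrary, $\liminf\he_n\geq\varphi(p)$.

For the converse take $m_i\to\infty$ with $p_{m_i}\to p$. The variables
$-\langle\xi_i,g\rangle$ are i.i.d., bounded and centred, with variance $2\nu$. For such
variables the Darling--Erd\H os theorem \cite{DE} implies that
$$\frac{\max_{n\leq m}\langle\ell_n,-g\rangle}{\sqrt{4\nu L_m}}\to1
\quad\mbox{in probability as }m\to\infty.$$
Passing to a subsequence, we may assume almost sure convergence along $(m_i)$. Let
$n_i\leq m_i$ attain the maximum. Then $n_i\to\infty$, and the scalar law of the iterated
logarithm forces $L_{n_i}\sim L_{m_i}$. Since $A_{n_i}\leq A_{m_i}$, it follows that
$p_{n_i}\to p$. For $n=n_i$ and large $i$,
$$\|(\ell_n)_-\|_K^2\geq\langle\ell_n,-g\rangle^2\geq(4C_P-5\delta)L_n,$$
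and then (\ref{lil}) gives $\|(\ell_n)_+\|_K^2\leq6\delta L_n$. By Proposition
\ref{decomposition}, for large $i$,
\begin{equation}\label{special}
\he_{n_i}\leq\varphi(p)+C\delta,\qquad S_{n_i}\geq c\Lambda_{n_i}.
\end{equation}
Thus $\liminf\he_n=\varphi(p)$.

If $\rho<\infty$, then $\Lambda_n=O(A_n)$. For large $n$, $\he_n$ is then within $C\delta$ of
$$\frac{A_n+\|(\ell_n)_+\|_K^2}{2A_n+\|\ell_n\|_K^2}.$$
The increments of this sequence tend to zero, because $A_{n+1}-A_n\to0$ and
$\|\ell_{n+1}-\ell_n\|_K=O(n^{-1/2})$. Hence $\he_{n+1}-\he_n\to0$, and the limit points
form an interval.

\medskip\noindent\emph{Heavy laws: upper bound.} Now $A_n\geq c\log n$. Suppose that
$\sum_n\pi_n(r)<\infty$. We will prove that, for a suitable choice of $b$, almost surely
\begin{equation}\label{heavy}
\|(\Delta_n)_\pm\|_I^2\sim A_n,\qquad\limsup_nR_n/A_n\leq r.
\end{equation}
For $N=2^j$ take
$$b=\min\big\{2\log j,\,-\log(N\pi_N(r))\big\}.$$
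Since $\pi_n(r)$ is nonincreasing in $n$, we have $\sum_jN\pi_N(r)<\infty$. Hence
$\sum_je^{-b}<\infty$ and $b\to\infty$. Also $b=o(\sqrt{A_N})$. Consider
$$\psi(s)=Q(1/N)-Q(e^{-s}/N)=\int_0^sh(e^{-u}/N)du.$$
The inequality $\pi_N(r)\leq e^{-b}/N$ implies $\psi(b)\leq\sqrt{rA_N}$. If $h$ is
nonincreasing near $0$, then $\psi$ is convex, and therefore
\begin{equation}\label{psi}
\psi(s)\leq\frac sb\sqrt{rA_N}\quad(0\leq s\leq b),\qquad
h(e^{-b/2}/N)=\psi'(b/2)\leq\frac2b\sqrt{rA_N}.
\end{equation}
Otherwise $h$ is bounded near $0$, and (\ref{psi}) holds for large $j$ because
$b=o(\sqrt{A_N})$. Treating the right tail in the same way, we get for large $j$
$$H:=H(e^{-b/2}/N)\leq2\sqrt{rA_N}/b.$$
Now (\ref{edgeA}) gives $A(I)\sim A_n\sim A_N$. The first part of (\ref{heavy}) follows from
Lemma \ref{counts}, (\ref{BK}), Lemma \ref{concentration} b) and the Borel--Cantelli lemma.

For the second part, we claim that almost surely, for large $j$ and $3\leq k\leq b^5+1$,
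$$U_{n:k}\geq e^{-b/2}/N,\qquad|\log(nU_{n:k}/k)|\leq C\big(b/k+\sqrt{b/k}\big).$$
The first bound comes from (\ref{low}). In this range $x_k\leq2b$, so (\ref{orderstat})
bounds the logarithm from above. It also bounds it from below when $k/b$ exceeds a large
constant, and for the other $k$ we use (\ref{low}). The claim holds for $V_{n:k}$ as well.
For fixed $k_0\geq2$ we conclude that
\begin{equation}\label{intermediate}
\sum_{k_0<k\leq b^5+1}(X_{n:k}-Y_{n:k})^2\leq CH^2\Big(\frac{b^2}{k_0}+b\log b\Big)
\leq CrA_N\Big(\frac1{k_0}+\frac{\log b}b\Big).
\end{equation}

Let $d(x)$ be the distance from $x$ to $[Q(1/N),Q(1-1/N)]$. For $k\leq k_0$,
(\ref{orderstat}) shows that $X_{n:k}$ and $Y_{n:k}$ exceed $Q(1/N)$ by at most
$H\log(C(k_0+b))=o(\sqrt{A_N})$. Thus
$$|X_{n:k}-Y_{n:k}|\leq\max(d(X_{n:k}),d(Y_{n:k}))+o(\sqrt{A_N}).$$
The $k_0$ lowest and $k_0$ highest ranks therefore contribute at most
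$(\sqrt T+o(\sqrt{A_N}))^2$ to $R_n$, where $T=\sum_{i\leq N}(d(X_i)^2+d(Y_i)^2)$.

To bound $T$, put $\lambda(u)=(-\log(N\min(u,1-u)))_+$. For $s\geq0$ we have
$P(\lambda(U_1)>s)=2e^{-s}/N$, and so $Ee^{\lambda(U_1)/(1+\delta)}=1+2/(N\delta)$.
Consequently, outside an event of probability at most $(4+e^{4/\delta})e^{-b}$, the $2N$
numbers $\lambda(U_i),\lambda(V_i)$ have maximum at most $b$ and sum at most $(1+\delta)b$.
The sum of their squares is then at most $(1+\delta)b^2$, and (\ref{psi}) gives
$T\leq(1+\delta)rA_N$. Almost surely this holds for all large $j$. We combine it with
(\ref{intermediate}) and its reflection, and let $k_0\to\infty$ and $\delta\to0$. This
proves (\ref{heavy}).

Letting $r\downarrow\rho$, we find that if $\rho<\infty$ then, almost surely,
$$\liminf_nS_n^\pm/A_n\geq1,\qquad\limsup_nS_n/A_n\leq2+\rho.$$
Hence $\limsup\he_n\leq1-1/(2+\rho)$, a bound that is trivial for $\rho=\infty$. For
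$\rho=0$ this completes the proof.

\medskip\noindent\emph{Heavy laws: lower bound.} Let $0<r<\rho$, so that
$\sum_n\pi_n(r)=\infty$. Replacing $(X_i,Y_i)$ by $(-Y_i,-X_i)$ does not change $S_n^\pm$.
We may thus assume that the divergence comes from the right tail, that is,
$\sum_nP(\mathcal C_n)=\infty$. We use an argument from \cite{BKS}. The events
$\mathcal C_n$ are independent, and $\mathcal B_n$ is independent of
$(\mathcal C_l)_{l\geq n}$. Splitting according to the last $n\in[m,m']$ at which
$\mathcal C_n$ occurs, we get for large $m$
$$P\Big(\bigcup_{n=m}^{m'}\mathcal B_n\cap\mathcal C_n\Big)\geq
\frac1{200}P\Big(\bigcup_{n=m}^{m'}\mathcal C_n\Big)\to\frac1{200}
\quad\mbox{as }m'\to\infty.$$
So $\mathcal B_n\cap\mathcal C_n$ occurs infinitely often with positive probability. At
those times $\he_n\geq r/(r+200)$, which settles the case $\rho=\infty$. If $\rho<\infty$,
the first part of (\ref{heavy}) is available, and $(1-1/n,1)$ is disjoint from $I$. Hence
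$S_n^+\geq(1+r-o(1))A_n$ at those times, and $\limsup\he_n\geq(1+r)/(2+\rho)$ with positive
probability. Since the upper limit is constant, it remains to let $r\uparrow\rho$. \FIN

\noindent\textbf{Proof of Theorem \ref{weak}.} Assume that $A_n\to\infty$ and
$A_{2n}/A_n\to1$. If $h$ is unbounded near $0$, then
$A_{2m}-A_m\geq\frac12h(1/m)^2\log2$ for large $m$, and similarly near $1$. Taking
$m=2^in$ we see that $H(u/n)^2=o(A_n)$ for every fixed $u\in(0,1]$. Now apply
(\ref{edgeA}) and Lemmas \ref{counts}--\ref{concentration} with $N=n$ and $b$ fixed. With
probability at least $1-C_\delta e^{-b}$ we have
$|\sqrt{S_n^\pm/A_n}-1|\leq\delta+o(1)$. As $b$ and $\delta$ are arbitrary,
$S_n^\pm/A_n\to1$ in probability, and $\he_n\to1/2$.

Assume next that $A_n$ is bounded. This is the setting of the known weak limits in
\cite{BGU} and \cite{BF19}; we include the short argument under our hypotheses. Here $F$ is
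light and $E\|\xi_1\|^2<\infty$. By the central limit theorem in Hilbert space, $\ell_n$
converges in law in $L_2(0,1)$ to $\sqrt2BQ'$, where $B$ is a Brownian bridge. Take $N=n$
and $b=L_n$. Then $E\|\ell_n\|^2_{(0,1)\setminus I}\to0$, so (\ref{BK}), (\ref{crude}) and
(\ref{lightedge}) give $\|\Delta_n-\ell_n\|\to0$ in probability. Thus $\he_n$ converges in
law to $\|B_+Q'\|^2/\|BQ'\|^2$. This limit is not constant, because the law of $BQ'$ has
full support in $L_2(0,1)$.

Finally, assume that $A_n\to\infty$ but $A_{2n}/A_n\not\to1$. Since
$A_{2n}-A_n\leq2H(1/(2n))^2\log2$, we have $H(1/n)^2\geq cA_n$ for infinitely many $n$. After
a reflection if necessary, $h$ is nondecreasing near $1$ and $h(1-1/n)^2\geq cA_n$ for
infinitely many $n$. For these $n$ we have $Q(1-e^{-s}/n)-Q(1-1/n)\geq s\sqrt{cA_n}$, so
$P(\mathcal C_n)\geq e^{-\sqrt{r/c}}/n$. Letting each $X_i$ in turn play the role of $X_n$
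in $\mathcal B_n\cap\mathcal C_n$, we obtain $n$ disjoint events. With $r=400$ this gives
$P(\he_n\geq2/3)\geq e^{-20/\sqrt c}/200$ for infinitely many $n$. \FIN

\noindent\textbf{Proof of Theorem \ref{thetest}.} Rejection implies $\he_n<\varepsilon_0$,
so the first assertion follows from Theorem \ref{main}. For the second, by (\ref{special})
it suffices to show that, almost surely, $s_n\to0$ along every subsequence on which
$S_n\geq c\Lambda_n$.

Take $N=2^j$ and $b=2\log j$. Fix a realization of the data for which the conclusions of
Lemma \ref{counts} hold for both samples for all large $j$, so that (\ref{negligible})
holds. Let $U_i^*,V_i^*$ be new independent uniform variables, and put
$$\tilde U_i=U_{n:\lceil nU_i^*\rceil},\qquad\tilde V_i=V_{n:\lceil nV_i^*\rceil}.$$
Then $Q(\tilde U_i)$ and $Q(\tilde V_i)$ form the bootstrap samples, and this construction
commutes almost surely with reflection. We mark with a star or a tilde the objects computed
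from the corresponding variables. Writing $\bar t=t+Z(t)/n$, we have
$$\tilde Z(t)=Z(t)+Z^*(\bar t).$$
With probability tending to one both starred samples are typical, and we work on that
event. By (\ref{typical}) for the data, $N(\bar v-\bar u)\leq C(N(v-u)+x(v))$ and
$x(\bar v)\leq Cx(v)$. Hence $(\tilde U_i)$ is typical, with a larger universal constant,
and so is $(\tilde V_i)$. For $b^5/N\leq t\leq1/2$ and $\kappa=Nt$ we also have
$N|\bar t-t|\leq C\kappa^{3/5}$, and therefore $|Z^*(\bar t)-Z^*(t)|\leq C\kappa^{2/5}$.
Since $h$ is bounded,
$$\|\tilde\ell_n-\ell_n-\ell_n^*\|_I^2\leq C\int_{b^5}^\infty\kappa^{-6/5}d\kappa\to0.$$
The resampled points are among the original ones, so both (\ref{BK}) and (\ref{crude}) apply
to them. Together with (\ref{lightedge}), they give
$$(\tilde S_n^\pm)^{1/2}=\|(\ell_n+\ell_n^*)_\pm\|_I+o(\sqrt{\Lambda_n}).$$
Let $\mu_n^\pm$ be the conditional mean of the norm on the right. By Lemma
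\ref{concentration} a), its conditional variance is $O(1+\sqrt{A_n})=o(\Lambda_n)$. Thus
$((\tilde S_n^\pm)^{1/2}-\mu_n^\pm)/\sqrt{\Lambda_n}\to0$ in conditional probability. By
Jensen's inequality and (\ref{negligible}),
$$\mu_n^\pm\geq\|(\ell_n)_\pm\|_I=(S_n^\pm)^{1/2}+o(\sqrt{\Lambda_n}).$$
Along the subsequence, $(\mu_n^+)^2+(\mu_n^-)^2\geq c\Lambda_n/2$ for large $n$. Hence the
bootstrap index $\tilde S_n^+/\tilde S_n$ differs from the number
$(\mu_n^+)^2/((\mu_n^+)^2+(\mu_n^-)^2)$ by a quantity that tends to zero in conditional
probability. The index is bounded by one, so $s_n\to0$. \FIN

\begin{thebibliography}{99}

\bibitem{Anscombe} Anscombe, F.J. (1954). Fixed-sample-size analysis of sequential
observations. \emph{Biometrics} 10, 89--100.

\bibitem{BKS} Baum, L.E., Katz, M. and Stratton, H.H. (1971). Strong laws for ruled sums.
\emph{Ann. Math. Statist.} 42, 625--629.

\bibitem{BF19} Berthet, P. and Fort, J.-C. (2019). Weak convergence of empirical
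Wasserstein type distances. arXiv:1911.02389.

\bibitem{BF20} Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the mean
Wasserstein distance between the empirical and true Gaussian distribution.
arXiv:2001.09817.

\bibitem{BL} Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261,
no.~1259.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem{ChungFeller} Chung, K.L. and Feller, W. (1949). On fluctuations in coin-tossing.
\emph{Proc. Nat. Acad. Sci. USA} 35, 605--608.

\bibitem{CR} Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the
quantile process. \emph{Ann. Statist.} 6, 882--894.

\bibitem{DE} Darling, D.A. and Erd\H os, P. (1956). A limit theorem for the maximum of
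normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2023). Almost sure invariance principle for
the Kantorovich distance between the empirical and the marginal distributions of strong
mixing sequences. arXiv:2301.05512.

\bibitem{BCM} del Barrio, E., Cuesta-Albertos, J.A. and Matr\'an, C. (2017). An optimal
transportation approach for assessing almost stochastic order. arXiv:1705.01788.

\bibitem{BGU} del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$
functionals of the empirical quantile process, with applications to tests of fit based on
weighted Wasserstein distances. \emph{Bernoulli} 11, 131--189.

\bibitem{Dror} Dror, R., Shlomov, S. and Reichart, R. (2019). Deep dominance -- how to
properly compare deep neural models. \emph{Proc. 57th Annual Meeting of the ACL},
2773--2785.

\bibitem{KleinRio} Klein, T. and Rio, E. (2005). Concentration around the mean for maxima
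of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

\bibitem{Nitsure} Nitsure, A., Mroueh, Y., Rigotti, M., Greenewald, K., Belgodere, B.,
Yurochkin, M., Navratil, J., Melnyk, I. and Ross, J. (2024). Risk aware benchmarking of
large language models. \emph{Proc. ICML}. arXiv:2310.07132.

\bibitem{Rioux} Rioux, G., Nitsure, A., Rigotti, M., Greenewald, K. and Mroueh, Y. (2024).
Multivariate stochastic dominance via optimal transport and applications to models
benchmarking. arXiv:2406.06425.

\bibitem{Ulmer} Ulmer, D., Hardmeier, C. and Frellsen, J. (2022). deep-significance -- Easy
and meaningful statistical significance testing in the age of neural networks.
arXiv:2204.06815.

\end{thebibliography}

\end{document}
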